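# AN EXACT CONVERGENCE CRITERION FOR THE DOUBLE INERTIAL STOCHASTIC RELAXED FORWARD-BACKWARD-FORWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step sizes $\lambda_k$, relaxations $\rho_k$ and batch sizes $m_k$ make the double inertial stochastic relaxed forward-backward-forward (DI-SRIFBF) algorithm of Gibali, Ogwo and Shehu converge. Suppose that the noise has a finite moment of order $q\in(1,2]$ and that the parameters satisfy an explicit stability bound. Then the iterates converge weakly almost surely, on every solvable monotone inclusion with an $L$-Lipschitz forward operator, if and only if
$$\sum_k\omega_k\rho_k\lambda_k^2=\infty\qquad\text{and}\qquad\sum_k\omega_k\rho_k\lambda_k^q\,m_k^{1-q}<\infty .$$
Here $\omega_k$ is a gain computed from the inertial parameters. These parameters need not be summable or monotone, and Nesterov-type inertia is allowed. Steps and relaxations may vanish irregularly. As a special case, Tseng's method converges weakly under the Brézis–Lions condition $\sum\lambda_k^2=\infty$. Sufficiency extends to non-Lipschitz operators: under finite variance, one schedule with batches of size $\log^2k$ works for all Hölder exponents and constants. Bounded batches are never sufficient for the whole problem class.

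**Keywords.** Double inertia; stochastic forward-backward-forward splitting; monotone inclusion; vanishing step size; heavy-tailed noise; almost sure convergence.

## 1. Introduction

Fix a separable real Hilbert space $\mathcal H$. The problem studied in this paper is
$$\text{find }x^*\in\mathcal H\text{ such that }0\in Tx^*,\qquad T:=A+V. \tag{1.1}$$
Here $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone. The operator $V:\mathcal H\to\mathcal H$ is monotone and continuous, and is known only through samples $V_\xi$ with mean $V$. We suppose that $S:=\operatorname{zer}T\neq\emptyset$.

**Deterministic template.** For $L$-Lipschitz $V$, Tseng's forward-backward-forward (FBF) method [20] converges weakly when its steps stay in a compact subinterval of $(0,1/L)$. For the proximal point method, Brézis and Lions [7] showed that the steps may vanish, provided $\sum\lambda_k^2=\infty$. Their proof uses the monotone decrease of the residual, which can be destroyed by forward steps, relaxation, inertia or noise. Even for $V=0$, the survey [8] treats vanishing steps and variable relaxation as separate cases.

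**Inertial acceleration.** Inertial proximal methods go back to Alvarez and Attouch [2]. Attouch and Cabot [3] balanced inertia against relaxation and allowed the inertial parameter to tend to one. Boţ, Sedlmayer and Vuong [6] proved weak convergence of relaxed FBF with limiting inertia $\beta$ when
$$\rho<\frac{2(1-\beta)^2}{(1+\lambda L)(1-\beta+2\beta^2)} .$$
In these weak convergence results the steps are bounded away from zero.

**Stochastic settings.** Almost sure convergence of mini-batch extragradient and FBF methods was proved under $\sum1/m_k<\infty$ in [15, 5]. Cui, Shanbhag, Staudigl and Vuong [10] added relaxation and a single inertial term in Hilbert spaces, under the same condition. Alacaoglu and Kim [1] recently bounded the residual of FBF with batches of order $k\log k$.

For $A=0$ in finite dimension, Hsieh, Iutzeler, Malick and Mertikopoulos [14] showed that single samples suffice if, in our notation, $\sum\rho_k\lambda_k^2=\infty$ and $\sum(\rho_k^2\lambda_k^2+\rho_k\lambda_k^3)<\infty$. Yoon and Loizou [22] showed that this can fail when both evaluations use the same sample. Pethick et al. [16] observed that a resolvent introduces a bias. They removed it by changing the algorithm and assuming a two-point oracle that is Lipschitz in mean.

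**Double inertia.** Gibali, Ogwo and Shehu [12] introduced DI-SRIFBF, which performs two extrapolations with parameters $\beta_k,\gamma_k$. Their main result [12, Theorem 4.8] is almost sure weak convergence for Lipschitz $V$ and bounded variance. It assumes that $\beta_k,\gamma_k$ are nonincreasing and summable, that $\sum1/m_k<\infty$, and that $\lambda,\rho$ are constants with
$$\lambda^2L^2+2|1-\rho|\lambda L\le\tfrac34(2-\rho). \tag{1.2}$$

**Gaps and our contributions.** We keep the algorithm of [12] unchanged and replace that theorem by an exact criterion.

1. **Sufficiency.** Under a stability bound (Assumption 3.1), the two series conditions of the abstract imply almost sure weak convergence (Theorem 4.7). No lower bound or monotonicity is imposed on the parameter sequences. The noise may have infinite variance and may grow with $\|x\|$. We have not found the vanishing-step statement in the literature even for deterministic FBF in a Hilbert space.
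2. **Inertia.** Any inertial sequences with $\limsup\beta_k+\limsup\gamma_k<1$ are admissible with an explicit range of relaxations. So is Nesterov-type inertia (Proposition 3.2).
3. **Non-Lipschitz operators.** One schedule works for all Hölder continuous $V$ (Corollary 4.10).
4. **Necessity.** If either series condition fails, there is an instance on which convergence to a solution has probability zero (Theorem 6.1). For $q=2$ and monotone schedules, planar problems with additive Gaussian noise already show this. In particular, the single-sample theorem of [14] does not extend to FBF with a general $A$.

**Technical highlights.** With vanishing steps, a Fejér-type estimate gives a vanishing residual only along a subsequence. This is enough in finite dimension, but it does not identify all weak cluster points in a Hilbert space. We start an exact proximal point trajectory whenever the residual is small, and we show that the iterates remain close to it until the residual is small again. Comparison of trajectories is a classical tool; see [17]. The restarts let us use it without summable one-step errors.

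Inertia is handled by a shifted iterate, as in heavy-ball analyses [11]. The gains $\omega_k$ are the double inertial analogue of the weights of Attouch and Cabot [3].

**Organization.** Section 2 collects tools, and Section 3 states the algorithm and the stability bound. Section 4 proves convergence and Section 5 gives a rate. Section 6 proves necessity, and Section 7 concludes. Appendix A computes the inertial weights.

## 2. Preliminaries

The operator $T$ is maximally monotone, so its graph is sequentially weak–strong closed [4]. We write $J_{sT}=(\mathrm{Id}+sT)^{-1}$ and use the residual
$$R(x):=\|x-J_Tx\|,$$
which is $1$-Lipschitz. If $v\in Tu$, then $u=J_{sT}(u+sv)$, and nonexpansiveness gives
$$\|u-J_{sT}u\|\le s\|v\|\quad(s>0),\qquad\text{in particular }R(u)\le\|v\|. \tag{2.1}$$

**Lemma 2.1** (Opial; see [4])**.** *If $\|x_k-x^*\|$ converges for each $x^*\in S$ and all weak sequential cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

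**Stochastic framework.** All samples are independent with a common law. Let $\mathcal F_k$ be generated by the samples of iterations $0,\dots,k$, and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

**Assumption 2.2** (Stochastic oracle)**.** *The map $(x,\xi)\mapsto V_\xi(x)$ is measurable, and there are $q\in(1,2]$ and $\sigma\ge0$ such that, for all $x$,*
$$\mathbb E\,V_\xi(x)=V(x),\qquad\mathbb E\|V_\xi(x)-V(x)\|^q\le\sigma^q(1+\|x\|)^q .$$

**Inequalities.** The next bound is of von Bahr–Esseen type [21].

**Lemma 2.3** (Mini-batch moment)**.** *The mean $\mathcal V$ of $m$ independent samples at $x$ satisfies*
$$\mathbb E\|\mathcal V-V(x)\|^q\le4\sigma^qm^{1-q}(1+\|x\|)^q .$$

*Proof.* Let $a\in\mathcal H$, let $\zeta$ be centered, and let $\zeta'$ be an independent copy of $\zeta$. Jensen's inequality, the symmetry of $\zeta-\zeta'$ and the parallelogram law give
$$\mathbb E\|a+\zeta\|^q\le\mathbb E\|a+\zeta-\zeta'\|^q\le\mathbb E\big(\|a\|^2+\|\zeta-\zeta'\|^2\big)^{q/2}\le\|a\|^q+4\,\mathbb E\|\zeta\|^q .$$
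Apply this to the $m$ summands in turn and divide by $m^q$. □

We also use three standard martingale facts [13, 18]. By localization, they require no unconditional integrability.

**Lemma 2.4.** *Let $v_k\ge0$, $d_k$ and $\Psi_{k+1}\ge0$ be real and $\mathcal F_k$-measurable. The following hold almost surely.*

*(i) If $\sum\mathbb E_kv_k<\infty$, then $\sum v_k<\infty$. The converse holds when the $v_k$ are bounded by a common constant.*

*(ii) If $\mathbb E_kd_k=0$ and $\sum\mathbb E_kd_k^2<\infty$, then $\sum d_k$ converges.*

*(iii) If $\mathbb E_k\Psi_{k+1}\le(1+\theta_k)\Psi_k$ for summable constants $\theta_k\ge0$, then $\Psi_k$ has a finite limit.*

## 3. The DI-SRIFBF Algorithm

**Algorithm 1** (DI-SRIFBF [12])**.** Take $x_{-1},x_0\in\mathcal H$ and $p_{-1}=x_{-1}$. Take deterministic parameters $\lambda_k,\rho_k>0$, $\beta_k,\gamma_k\in[0,1)$ and integers $m_k\ge1$. For $k\ge0$:

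1. Set $p_k=x_k+\beta_k(x_k-x_{k-1})$ and $y_k=p_k+\gamma_k(p_k-p_{k-1})$.
2. Let $\mathcal V_k$ be the mean of $m_k$ fresh samples $V_\xi(y_k)$.
3. Set $z_k=J_{\lambda_kA}(y_k-\lambda_k\mathcal V_k)$.
4. Let $\mathcal W_k$ be the mean of $m_k$ fresh samples $V_\xi(z_k)$.
5. Set $x_{k+1}=y_k-\rho_kD_k$, where $D_k:=y_k-z_k-\lambda_k(\mathcal V_k-\mathcal W_k)$.

To measure the effect of inertia, define for $i\ge j\ge-1$
$$M_k=\begin{pmatrix}\beta_k(1+\gamma_k)&\gamma_k\\ \beta_k\gamma_k&\gamma_k\end{pmatrix},\qquad a_{ij}=(1,0)\,M_iM_{i-1}\cdots M_{j+1}\binom11,\qquad\omega_j=\sum_{i\ge j}a_{ij}, \tag{3.1}$$
with $a_{jj}=1$. The *gain* $\omega_j\ge1$ is the total displacement that inertia eventually produces from a unit correction at iteration $j$. When the gains are finite, put
$$\pi_{kj}=\pi_{jk}=\frac1{\omega_j}\sum_{i>k}a_{ij}\quad(k>j),\qquad\pi_{kk}=1,$$
and, for $k\ge0$,
$$t_k=\omega_k\rho_k,\qquad\Theta_k=\sum_{j\ge0}\pi_{kj}t_j. \tag{3.2}$$
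For $k>j$, the number $\pi_{kj}$ is the fraction of that displacement not yet present in $y_k$. It decreases to $0$ as $k\to\infty$. Without inertia, $\omega_k=1$ and $\Theta_k=t_k=\rho_k$.

**Assumption 3.1** (Stability)**.** *We have $\bar\lambda:=\sup\lambda_k<\infty$, and there are $\ell\in[0,1)$ and numbers $\varepsilon_k\ge0$ such that:*

*(i) for all large $k$,*
$$\lambda_k\|V(x)-V(y)\|\le\ell\|x-y\|+\lambda_k\varepsilon_k\qquad(x,y\in\mathcal H); \tag{3.3}$$

*(ii) all $\omega_k$ and $\Theta_k$ are finite, and $\limsup\Theta_k<2/(1+\ell^2)$.*

If $V$ is $L$-Lipschitz and $\lambda_kL\le\ell$ for large $k$, then (i) holds with $\varepsilon_k=0$. In all cases (i) implies that $V$ grows at most linearly. By (ii), $\rho_k\le t_k\le\bar\Theta:=\sup_j\Theta_j<\infty$.

The following proposition, proved in Appendix A, makes (ii) explicit. Set
$$K(\beta,\gamma)=\frac{1-\beta-\gamma+2(\beta^2+\beta\gamma+\gamma^2)}{(1-\beta-\gamma)^2}.$$

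**Proposition 3.2** (Admissible inertia)**.** *Let $\bar\rho=\limsup\rho_k<\infty$. In each case below, all $\omega_k$ and $\Theta_k$ are finite.*

*(a) If $\beta_k\to\beta$, $\gamma_k\to\gamma$ and $\beta+\gamma<1$, then $\omega_k\to1/(1-\beta-\gamma)$ and $\limsup\Theta_k\le\bar\rho K(\beta,\gamma)$.*

*(b) If $\beta=\limsup\beta_k$ and $\gamma=\limsup\gamma_k$ satisfy $\beta+\gamma<1$, then $\{\omega_k\}$ is bounded and $\limsup\Theta_k\le\bar\rho K(\beta,\gamma)/(1-\beta-\gamma)$.*

*(c) If $\beta_k=k/(k+\alpha)$ with $\alpha>1$, $\gamma_k=0$ and $\rho_k=\rho_0/(k+1)^2$, then $\omega_k=(k+\alpha)/(\alpha-1)$ and $\Theta_k\to2\rho_0/(\alpha-1)^2$.*

**Remark 3.3** (The stability constant)**.** The constant in (ii) cannot be increased. On $\mathbb C=\mathbb R^2$, take the normal cone $A=N_{\{0\}}$, $V(x)=\mathrm iLx$, an exact oracle, no inertia and $\lambda L=\ell$. Then $x_{k+1}=(1-\rho+\mathrm i\rho\ell)x_k$. The multiplier has modulus at least one when $\rho\ge2/(1+\ell^2)$.

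## 4. Convergence Analysis

In this section Assumptions 2.2 and 3.1 are in force. Put
$$c=\frac1{1+\ell^2},\qquad\tau_k=t_k\lambda_k^2,\qquad\delta_k=\lambda_k^qm_k^{1-q}+\lambda_k^2\varepsilon_k^2,\qquad Y_k=1+\|y_k\|.$$
Fix $\eta>0$ and $k_0\ge0$ such that (3.3) holds and $\Theta_k\le2c-2\eta$ for all $k\ge k_0$. The letter $C$ denotes deterministic constants independent of $k$.

**Deterministic and stochastic estimates.** For $k\ge k_0$ and $e\in\mathcal H$, define
$$z(e)=J_{\lambda_kA}\big(y_k-\lambda_kV(y_k)-e\big),\qquad G(e)=y_k-z(e)-\lambda_k\big(V(y_k)-V(z(e))\big)-e .$$

**Lemma 4.1** (Perturbed FBF step)**.** *Let $z=z(e)$, $G=G(e)$, $r=\|e\|+\lambda_k\varepsilon_k$ and $x^*\in S$. Then $G\in\lambda_kTz$ and*
$$\|y_k-z\|\le\frac{\|G\|+r}{1-\ell},\qquad\langle G,y_k-x^*\rangle\ge c\|G\|^2-\frac{5r(\|G\|+r)}{1-\ell}. \tag{4.1}$$

*Proof.* The inclusion follows from the definition of the resolvent. Put $d=y_k-z$ and $v=\lambda_k(V(y_k)-V(z))$. Then
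$$G+e=d-v,\qquad\langle v,d\rangle\ge0,\qquad\|v\|\le\ell\|d\|+\lambda_k\varepsilon_k .$$
This gives the first bound. Moreover,
$$(1+\ell^2)\langle d-v,d\rangle-\|d-v\|^2=\ell^2\|d\|^2-\|v\|^2+(1-\ell^2)\langle v,d\rangle\ge-2r\|d\|-r^2 .$$
Hence $\langle G,d\rangle\ge c\|G\|^2-2r\|G\|-3r\|d\|-r^2$. Add the monotonicity inequality $\langle G,z-x^*\rangle\ge0$ and use the first bound. □

A classical truncation splits the noise into a square-integrable part and an integrable remainder.

**Lemma 4.2** (Decomposition of the step)**.** *For $k\ge k_0$ there are $\mathcal F_k$-measurable $\hat z_k$, $w_k\in T\hat z_k$, $\zeta_k$, $b_k$ and $r_k\ge0$ such that*
$$D_k=\lambda_kw_k+\zeta_k+b_k,$$
*the triple $(z,G,r)=(\hat z_k,\lambda_kw_k,r_k)$ satisfies (4.1), and*
$$\mathbb E_k\zeta_k=0,\qquad\mathbb E_k\big(\|\zeta_k\|^2+r_k^2\big)\le C\delta_kY_k^2,\qquad\mathbb E_k\|b_k\|\le C\delta_kY_k. \tag{4.2}$$

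*Proof.* Any $x^*\in S$ satisfies $x^*=J_{\lambda_kA}(x^*-\lambda_kV(x^*))$. Nonexpansiveness of the resolvent and linear growth of $V$ therefore give
$$\|z(e)\|+\|G(e)\|\le C(Y_k+\|e\|)\qquad(e\in\mathcal H). \tag{4.3}$$
Put $e^y=\lambda_k(\mathcal V_k-V(y_k))$ and $e^z=\lambda_k(\mathcal W_k-V(z_k))$. Then $z_k=z(e^y)$ and $D_k=G(e^y)+e^z$. Apply Lemma 2.3 first at $y_k$, and then at $z_k$ conditionally on the first batch. With (4.3), this yields
$$\mathbb E_k\|e^y\|^q+\mathbb E_k\|e^z\|^q\le C\lambda_k^qm_k^{1-q}Y_k^q,\qquad\mathbb E_ke^z=0. \tag{4.4}$$
For $e\in\{e^y,e^z\}$ let $\hat e=e\,\mathbf 1_{\{\|e\|\le Y_k\}}$. Then
$$\|\hat e\|^2+Y_k\|e-\hat e\|\le Y_k^{2-q}\|e\|^q. \tag{4.5}$$
Define
$$\hat z_k=z(\hat e^y),\qquad\lambda_kw_k=G(\hat e^y),\qquad r_k=\|\hat e^y\|+\lambda_k\varepsilon_k,\qquad\zeta_k=\hat e^z-\mathbb E_k\hat e^z .$$
The remainder is
$$b_k=G(e^y)-G(\hat e^y)+(e^z-\hat e^z)-\mathbb E_k(e^z-\hat e^z).$$
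The difference $G(e^y)-G(\hat e^y)$ vanishes unless $\|e^y\|>Y_k$. By (4.3), its norm is thus at most $C\|e^y-\hat e^y\|$. Now (4.2) follows from (4.4) and (4.5), and (4.1) follows from Lemma 4.1. □

**Inertial bounds.** Set $t_{-1}=\omega_{-1}$ and $D_{-1}=x_{-1}-x_0$. Sums over $j<k$ start at $j=-1$.

**Lemma 4.3** (Double inertial representation)**.** *For all $k\ge0$,*
$$y_k=x_{-1}-\sum_{j<k}(1-\pi_{kj})\,t_jD_j. \tag{4.6}$$

*Proof.* Let $g_{-1}=x_0-x_{-1}$ and $g_k=x_{k+1}-y_k$ for $k\ge0$. Then $\omega_jg_j=-t_jD_j$ for all $j\ge-1$. By step 1 of the algorithm, the pair $s_k=(x_k-x_{k-1},\,x_k-p_{k-1})^\top$ satisfies
$$s_0=\binom11g_{-1},\qquad s_{k+1}=M_ks_k+\binom11g_k .$$
Hence $x_{i+1}-x_i=\sum_{j\le i}a_{ij}g_j$. Sum this over $-1\le i\le k$ and subtract $g_k$. Since $\sum_{i=j}^ka_{ij}=\omega_j(1-\pi_{kj})$ for $j<k$, we obtain (4.6). □

For $k\ge k_0$ put $U_k=\lambda_kw_k+\zeta_k$. For $-1\le k<k_0$ put $U_k=0$ and $b_k=D_k$. Thus $D_k=U_k+b_k$ for every $k$. Define the $\mathcal F_{k-1}$-measurable quantities
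$$h_k=\sum_{j<k}\pi_{kj}t_jU_j,\qquad X_k=y_k-h_k,\qquad N_k=\sum_{j<k}\pi_{kj}t_j\|b_j\| .$$
By (4.6), the shifted iterate $X_k$ obeys
$$X_{k+1}=X_k-t_kU_k-\tilde b_k,\qquad\tilde b_k:=\sum_{j\le k}(\pi_{kj}-\pi_{k+1,j})\,t_jb_j. \tag{4.7}$$
The coefficients in $\tilde b_k$ are nonnegative. This and the Cauchy–Schwarz inequality give
$$\|\tilde b_k\|\le N_k+t_k\|b_k\|-N_{k+1},\qquad\|h_k\|^2\le\bar\Theta\sum_{j<k}\pi_{kj}t_j\|U_j\|^2. \tag{4.8}$$

**Lyapunov analysis.** Fix $x^*\in S$ and define
$$H_k=\sum_{j<k}\Big(\eta+\sum_{i\ge k}\pi_{ij}t_i\Big)t_j\|U_j\|^2,\qquad\Phi_k=1+\|X_k-x^*\|^2+H_k,\qquad\Psi_k=\sqrt{\Phi_k}+N_k ,$$
where only the indices $j\ge k_0$ contribute to $H_k$.

**Lemma 4.4** (Lyapunov inequality)**.** *For $k\ge k_0$, we have $\mathbb E_k\Psi_{k+1}\le(1+Ct_k\delta_k)\Psi_k$.*

*Proof.* Let $\Phi_k^+=1+\|X_k-t_kU_k-x^*\|^2+H_{k+1}$. We have
$$\begin{aligned}
\|X_k-t_kU_k-x^*\|^2-\|X_k-x^*\|^2&=-2t_k\langle U_k,y_k-x^*\rangle+2t_k\langle U_k,h_k\rangle+t_k^2\|U_k\|^2,\\
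2\langle U_k,h_k\rangle&\le\sum_{0\le j<k}\pi_{kj}t_j\big(\|U_k\|^2+\|U_j\|^2\big),\\
H_{k+1}-H_k&=\Big(\eta+\sum_{i>k}\pi_{ik}t_i\Big)t_k\|U_k\|^2-t_k\sum_{j<k}\pi_{kj}t_j\|U_j\|^2 .
\end{aligned}$$
The terms $\|U_j\|^2$ with $j<k$ cancel, leaving
$$\Phi_k^+-\Phi_k\le t_k\big[(\Theta_k+\eta)\|U_k\|^2-2\langle U_k,y_k-x^*\rangle\big].$$
Insert $U_k=\lambda_kw_k+\zeta_k$, and use $\Theta_k+\eta\le2c-\eta$ and (4.1). The bracket is at most
$$-\eta\|\lambda_kw_k\|^2+C\|\lambda_kw_k\|(\|\zeta_k\|+r_k)+C(\|\zeta_k\|^2+r_k^2)-2\langle\zeta_k,y_k-x^*\rangle .$$
Young's inequality and (4.2) now give $\mathbb E_k\Phi_k^+\le\Phi_k+Ct_k\delta_kY_k^2$.

By (4.8), $\|h_k\|^2\le\bar\Theta H_k/\eta$, and so $Y_k^2\le C\Phi_k$. Consequently,
$$\mathbb E_k\sqrt{\Phi_k^+}\le(1+Ct_k\delta_k)\sqrt{\Phi_k},\qquad t_k\mathbb E_k\|b_k\|\le Ct_k\delta_k\sqrt{\Phi_k}.$$
Finally, $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k^+}+\|\tilde b_k\|$ by (4.7). Hence (4.8) gives $\Psi_{k+1}\le\sqrt{\Phi_k^+}+N_k+t_k\|b_k\|$, and the claim follows. □

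For $k\ge k_0$ set
$$\Delta_k=t_k\big(\lambda_k^2\|w_k\|^2+\|X_k-\hat z_k\|^2+\|y_k-\hat z_k\|^2+\|\zeta_k\|^2\big).$$

**Lemma 4.5** (Summability)**.** *Suppose $\sum t_k\delta_k<\infty$. Then, almost surely, $\{X_k\}$ is bounded, $x_{k+1}-X_k\to0$, and*
$$\sum_k\Delta_k+\sum_k\|\tilde b_k\|+\sum_kt_k\mathbb E_k\|\zeta_k\|^2<\infty .$$

*Proof.* By Lemmas 4.4 and 2.4(iii), $\{\Psi_k\}$ is almost surely bounded. Hence $\{X_k\}$ and $\{Y_k\}$ are bounded, and $\sum t_k\|U_k\|^2\le\sup_kH_k/\eta<\infty$.

By (4.2), the series $\sum t_k\mathbb E_k(\|\zeta_k\|^2+r_k^2+\|b_k\|)$ converges. Lemma 2.4(i) then gives
$$\sum t_k\big(\|\zeta_k\|^2+r_k^2+\|b_k\|\big)<\infty .$$
It follows that $\sum t_k\lambda_k^2\|w_k\|^2<\infty$. By (4.1), also $\sum t_k\|y_k-\hat z_k\|^2<\infty$.

The first bound in (4.8) telescopes, so $\sum\|\tilde b_k\|<\infty$. The second gives
$$\sum_kt_k\|h_k\|^2\le\bar\Theta^2\sum_jt_j\|U_j\|^2<\infty,$$
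and therefore $\sum\Delta_k<\infty$. It also gives $h_k\to0$, by dominated convergence. Lastly, $\|x_{k+1}-y_k\|\le t_k\|U_k\|+t_k\|b_k\|\to0$. □

**Comparison with a proximal trajectory.** The next lemma compares one step of $X_k$ with an exact proximal step.

**Lemma 4.6** (One-step comparison)**.** *Let $k\ge k_0$ and $u\in\mathcal H$. Put $u^+=J_{t_k\lambda_kT}u$ and $v=(u-u^+)/(t_k\lambda_k)\in Tu^+$. Then*
$$\begin{aligned}\|X_{k+1}-u^+\|^2\le{}&\|X_k-u\|^2-2t_k\langle\zeta_k,X_k-u\rangle\\&+C_0\big(\tau_k\|v\|^2+\Delta_k\big)+2\|X_{k+1}-u^+\|\,\|\tilde b_k\|,\end{aligned} \tag{4.9}$$
*where $C_0$ depends only on $\bar\Theta$.*

*Proof.* By (4.7),
$$X_{k+1}-u^++\tilde b_k=X_k-u-t_k\big(\lambda_k(w_k-v)+\zeta_k\big).$$
The squared norm of the left side is at least $\|X_{k+1}-u^+\|^2-2\|X_{k+1}-u^+\|\|\tilde b_k\|$. That of the right side equals
$$\|X_k-u\|^2-2t_k\langle\zeta_k,X_k-u\rangle-2t_k\lambda_k\langle w_k-v,X_k-u\rangle+t_k^2\|\lambda_k(w_k-v)+\zeta_k\|^2 .$$
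Write $X_k-u=(\hat z_k-u^+)+(X_k-\hat z_k)-t_k\lambda_kv$. Monotonicity of $T$ gives $\langle w_k-v,\hat z_k-u^+\rangle\ge0$, so
$$-\langle w_k-v,X_k-u\rangle\le\|w_k-v\|\big(\|X_k-\hat z_k\|+t_k\lambda_k\|v\|\big).$$
Young's inequality and $t_k\le\bar\Theta$ complete the proof. □

**Almost sure weak convergence.** We can now prove the main result.

**Theorem 4.7** (Almost sure weak convergence)**.** *Let Assumptions 2.2 and 3.1 hold. Suppose that*
$$\sum_k\omega_k\rho_k\lambda_k^2=\infty,\qquad\sum_k\omega_k\rho_k\lambda_k^q\,m_k^{1-q}<\infty, \tag{4.10}$$
*and that $\sum\omega_k\rho_k\lambda_k^2\varepsilon_k^2<\infty$. Then, almost surely, $R(x_k)\to0$ and $\{x_k\}$ converges weakly to an $S$-valued random variable.*

*Proof.* The hypotheses say that $\sum\tau_k=\infty$ and $\sum t_k\delta_k<\infty$, so Lemma 4.5 applies. All statements below hold almost surely.

**Step 1 (Indices with large residual).** By (2.1), $R(X_k)\le\|w_k\|+\|X_k-\hat z_k\|$. Hence
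$$\sum_{k\ge k_0}\tau_kR(X_k)^2\le C\sum_{k\ge k_0}\Delta_k<\infty .$$
Fix $\nu>0$ and let $B=\{k\ge k_0:R(X_k)>\nu\}$. Then $\sum_{k\in B}\tau_k<\infty$. Since $\sum\tau_k=\infty$, infinitely many indices lie outside $B$.

**Step 2 (A restarted proximal trajectory).** For $k\ge k_0$ define
$$u_k=\begin{cases}J_TX_k,&k=k_0\text{ or }k\notin B,\\ J_{t_{k-1}\lambda_{k-1}T}\,u_{k-1},&\text{otherwise.}\end{cases}$$
The point $u_k$ is $\mathcal F_{k-1}$-measurable. Resolvents of $T$ are nonexpansive and fix $S$, so $\|u_k-x^*\|\le\sup_j\|X_j-x^*\|$ for $x^*\in S$. Thus $\{X_k-u_k\}$ is bounded. By Lemmas 4.5 and 2.4(ii), the series with general term
$$\chi_k=-2t_k\langle\zeta_k,X_k-u_k\rangle+C_0\Delta_k+2\|X_{k+1}-u_{k+1}\|\,\|\tilde b_k\|$$
converges.

**Step 3 (The residual vanishes).** For large $n\in B$, let $j=j(n)\ge k_0$ be the last index before $n$ that is not in $B$. By Step 1, $j(n)\to\infty$ as $n\to\infty$ in $B$.

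The vector $X_j-u_j$ belongs to $Tu_j$ and has norm at most $\nu$. For $j\le k<n$ we have $u_{k+1}=J_{t_k\lambda_kT}u_k$. By (2.1) and induction,
$$v_k:=\frac{u_k-u_{k+1}}{t_k\lambda_k}\in Tu_{k+1},\qquad\|v_k\|\le\nu\qquad(j\le k<n).$$
In particular $R(u_n)\le\nu$. Summing (4.9) over $j\le k<n$ gives
$$\|X_n-u_n\|^2\le\nu^2+C_0\nu^2\Big(\tau_j+\sum_{k\in B,\ k>j}\tau_k\Big)+\sum_{k=j}^{n-1}\chi_k .$$
Both sums tend to $0$, and $\tau_j\le\bar\Theta\bar\lambda^2$. We also have $R(X_n)\le R(u_n)+\|X_n-u_n\|$. Since $R(X_n)\le\nu$ for $n\notin B$, it follows that
$$\limsup_{n\to\infty}R(X_n)\le\nu\Big(1+\sqrt{1+C_0\bar\Theta\bar\lambda^2}\Big).$$
Taking $\nu=1,\frac12,\frac13,\dots$ shows that $R(X_k)\to0$.

**Step 4 (Opial).** We have $X_k-J_TX_k\in T(J_TX_k)$ and $X_k-J_TX_k\to0$. By closedness of the graph, every weak sequential cluster point of $\{X_k\}$ lies in $S$.

For fixed $x^*\in S$, apply (4.9) with $u=u^+=x^*$ and $v=0$. This gives
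$$\|X_{k+1}-x^*\|^2\le\|X_k-x^*\|^2+\chi_k',$$
where $\sum\chi_k'$ converges by the argument of Step 2. The sequence $\|X_k-x^*\|^2-\sum_{k_0\le j<k}\chi_j'$ is nonincreasing and bounded below. Hence $\|X_k-x^*\|$ converges.

As in [9], this holds on one event of probability one for all $x^*$ in a countable dense subset of $S$, and therefore for all $x^*\in S$. Lemma 2.1 gives a weak limit in $S$, which is measurable because $\mathcal H$ is separable. Since $x_{k+1}-X_k\to0$, both conclusions pass to $\{x_k\}$. □

**Corollary 4.8** (Constant step and relaxation)**.** *Let $V$ be $L$-Lipschitz and let Assumption 2.2 hold. Take $\lambda_k\equiv\lambda<1/L$, $\rho_k\equiv\rho$, $\beta_k\to\beta$ and $\gamma_k\to\gamma$ with $\beta+\gamma<1$. If*
$$\rho\,(1+\lambda^2L^2)\,K(\beta,\gamma)<2\qquad\text{and}\qquad\sum m_k^{1-q}<\infty,$$
*then the conclusions of Theorem 4.7 hold.*

*Proof.* Use Proposition 3.2(a), with $\ell=\lambda L$ and $\varepsilon_k=0$. □

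This already contains [12, Theorem 4.8]. Summable inertia gives $\beta=\gamma=0$ and $K=1$. Condition (1.2) forces $\ell=\lambda L<1$, which suffices when $\rho\le1$. When $\rho>1$, it gives $\rho\ell^2\le\ell^2+2(\rho-1)\ell<2-\rho$.

**Corollary 4.9** (Brézis–Lions condition for Tseng's method)**.** *Let $V$ be $L$-Lipschitz and evaluated exactly. Take $\beta_k=\gamma_k=0$ and $\rho_k=1$. If $\limsup\lambda_kL<1$ and $\sum\lambda_k^2=\infty$, then $\{x_k\}$ converges weakly to a solution.*

*Proof.* Take $\ell\in(\limsup\lambda_kL,1)$. Then $\Theta_k=1<2/(1+\ell^2)$. The batch sizes do not affect the iterates, so they may be chosen to satisfy (4.10). □

**Corollary 4.10** (A universal schedule)**.** *Take constants $\beta,\gamma,\rho$ with $\beta+\gamma<1$ and $\rho K(\beta,\gamma)<2$, and set*
$$\lambda_k=(k+1)^{-1/2},\qquad m_k=\lceil\log^2(k+2)\rceil .$$
*Let Assumption 2.2 hold with $q=2$. Suppose that, for some $L>0$ and $\theta\in(0,1)$,*
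$$\|V(x)-V(y)\|\le L\big(\|x-y\|+\|x-y\|^\theta\big)\qquad(x,y\in\mathcal H).$$
*Then the conclusions of Theorem 4.7 hold.*

*Proof.* Choose $\ell\in(0,1)$ with $\rho K(\beta,\gamma)(1+\ell^2)<2$. For large $k$ we have $\lambda_kL\le\ell/2$. Young's inequality gives $\lambda_kLd^\theta\le\ell d/2+C\lambda_k^{1/(1-\theta)}$ for all $d\ge0$. Thus (3.3) holds with $\lambda_k^2\varepsilon_k^2=C(k+1)^{-1/(1-\theta)}$, which is summable. The gains are constant, and (4.10) holds. □

## 5. Rate of Convergence

The divergent series in (4.10) also sets the time scale for the best residual. Put $\Lambda_k=\sum_{j=0}^k\omega_j\rho_j\lambda_j^2$.

**Theorem 5.1** (Almost sure rate)**.** *Under the hypotheses of Theorem 4.7,*
$$\min_{0\le j\le k}R(y_j)^2=o(1/\Lambda_k)\qquad\text{almost surely.}$$

*Proof.* Since $R(y_j)\le\|w_j\|+\|y_j-\hat z_j\|$, Lemma 4.5 gives $\sum\tau_jR(y_j)^2<\infty$. For $n<k$,
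$$(\Lambda_k-\Lambda_n)\min_{j\le k}R(y_j)^2\le\sum_{j>n}\tau_jR(y_j)^2 .$$
Let $k\to\infty$ and then $n\to\infty$. □

In the setting of Corollary 4.8, this is a pathwise $o(1/k)$ rate, valid also for infinite variance.

## 6. Necessity of the Two Series Conditions

**Theorem 6.1** (Exact criterion)**.** *Fix $q\in(1,2]$, $L>0$ and $\ell\in(0,1)$. Let the parameters satisfy Assumption 3.1(ii), with $\lambda_kL\le\ell$ for large $k$. The following are equivalent.*

*(a) Both conditions in (4.10) hold.*

*(b) Algorithm 1 converges weakly almost surely to a solution for every solvable problem (1.1) with $L$-Lipschitz $V$, in every separable Hilbert space, from every starting pair, and for every oracle satisfying Assumption 2.2 with exponent $q$.*

*If (a) fails, there is an instance with uniformly bounded $q$-th noise moment on which weak convergence to a solution has probability zero.*

*Proof.* Theorem 4.7 shows that (a) implies (b). For the converse we construct an instance for each series.

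**Case 1 ($\sum t_k\lambda_k^2<\infty$).** We use a slow rotation, the usual test problem for the Brézis–Lions condition. On $\mathbb C=\mathbb R^2$, take $A=0$ and $V(x)=\mathrm i\kappa x$ with $0<\kappa\le\min\{L,1/\bar\lambda\}$. Use the exact oracle and $x_{-1}=x_0=1$. Then $S=\{0\}$ and $D_k=(\mathrm i\kappa\lambda_k+\kappa^2\lambda_k^2)y_k$. Hence
$$\langle D_k,y_k\rangle=\kappa^2\lambda_k^2|y_k|^2,\qquad|D_k|^2\le2\kappa^2\lambda_k^2|y_k|^2 .$$
By (4.6), $y_n=X_n'+h_n'$, where
$$X_n'=1-\sum_{0\le j<n}t_jD_j,\qquad h_n'=\sum_{0\le j<n}\pi_{nj}t_jD_j .$$
Expanding $|X_{k+1}'|^2$ and summing over $k$ gives
$$|X_n'|^2=1-2\sum_{0\le k<n}t_k\langle D_k,y_k\rangle+\sum_{0\le j,k<n}\pi_{kj}t_kt_j\langle D_k,D_j\rangle .$$
Both $|h_n'|^2$ and the absolute value of the double sum are at most $\bar\Theta\sum_{0\le k<n}t_k|D_k|^2$. Thus, if $|y_k|\le2$ for all $k<n$, then
$$\big||X_n'|^2-1\big|+|h_n'|^2\le C\kappa^2,$$
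with $C$ independent of $n$ and $\kappa$. For small $\kappa$, induction yields $1/2\le|y_n|\le2$ for all $n$. Then $\sum t_k|D_k|^2<\infty$, so $x_{k+1}-y_k\to0$. Therefore $\liminf|x_k|\ge1/2$.

**Case 2 ($\sum t_k\lambda_k^qm_k^{1-q}=\infty$).** Let $\mathcal H$ have an orthonormal basis $f_0,f_1,\dots$, with coordinates $x^{(n)}$. Take $V=0$, and let $A$ be the normal cone of $\{x:x^{(0)}\ge0\}$. Start from $x_{-1}=x_0=0$.

The oracle will read the iteration number from the support of its argument. Let $n(x)$ be the largest $n\ge1$ with $x^{(n)}\neq0$, and let $n(x)=0$ if there is no largest such index. This is a Borel function.

Put $\vartheta_k=(\lambda_k/(\bar\lambda m_k))^q$. Let $\xi=(\upsilon,g,g')$ have independent entries, with $\upsilon$ uniform on $[0,1]$ and $g,g'$ standard Gaussian. Define
$$V_\xi(x)=g'f_{n(x)+1}+\begin{cases}\vartheta_k^{-1/q}\,\mathbf 1_{\{\upsilon\le\vartheta_k\}}\,g\,f_0,&n(x)=2k,\\0,&n(x)\text{ odd.}\end{cases}$$
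This oracle is centered, and $\mathbb E\|V_\xi(x)\|^q\le2$.

Almost surely, each batch creates one new nonzero coordinate. The extrapolations multiply the newest coordinate by a positive number. By induction, $n(y_k)=2k$ and $n(z_k)=2k+1$. Hence $\mathcal W_k^{(0)}=0$, and
$$Z_k:=\lambda_k\mathcal V_k^{(0)}=\bar\lambda\sum_{i=1}^{m_k}\mathbf 1_{\{\upsilon_{k,i}\le\vartheta_k\}}\,g_{k,i},\qquad D_k^{(0)}=-\big(Z_k-y_k^{(0)}\big)_+ .$$
The $Z_k$ are independent. Since $m_k\vartheta_k\le1$, for each integer $M\ge1$ there is $c_M>0$ with
$$\mathbb P(Z_k>M)\ge\big(1-e^{-m_k\vartheta_k}\big)\,\mathbb P(\bar\lambda g>M)\ge c_M\lambda_k^qm_k^{1-q}.$$
By Lemma 2.4(i), almost surely $\sum t_k\mathbf 1_{\{Z_k>M\}}=\infty$ for all $M$. On the other hand, (4.6) reads
$$y_k^{(0)}=\sum_{0\le j<k}(1-\pi_{kj})\,t_j\big(Z_j-y_j^{(0)}\big)_+ .$$
If $y_j^{(0)}\le M-1$ for all $j$, then monotone convergence gives $\lim y_k^{(0)}\ge\sum t_j\mathbf 1_{\{Z_j>M\}}=\infty$, a contradiction. So $\{y_k\}$ is almost surely unbounded. Hence $\{x_k\}$ is unbounded too, and it cannot converge weakly. □

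The oracle in Case 2 is tailored to the schedule. For the usual schedules and $q=2$, additive Gaussian noise is enough.

**Proposition 6.2** (Gaussian noise in the plane)**.** *Let $\bar\lambda<\infty$, let Assumption 3.1(ii) hold, and let $\sum t_k\lambda_k^2/m_k=\infty$. Suppose that either*

- *$\{m_k\}$ is bounded, or*
- *$\{\lambda_k\}$ is nonincreasing and $\{m_k\}$ is nondecreasing.*

*On $\mathbb R^2$ take $V=0$ and $V_\xi(x)=(0,\xi)$ with $\xi$ standard Gaussian. Then there is a maximally monotone $A$ with a zero for which the iterates starting from $x_{-1}=x_0=(1,0)$ are almost surely unbounded.*

*Proof.* Put $\sigma_k=m_k^{-1/2}$ and $d_k=\lambda_k\sigma_k$. There are a nondecreasing $\psi:(0,\infty)\to[0,1]$ and a constant $K_0$ such that
$$\psi(d_k)\ge\sigma_k,\qquad\psi(3d_k)\le K_0\sigma_k .$$
For bounded batches, take $\psi\equiv1$. For monotone schedules, take $\psi(s)=\sup\{\sigma_j:d_j\le s\}$, with $\sup\emptyset=0$. Here $K_0=3$ works, because $d_j\le3d_k$ implies $\sigma_j\le3\sigma_k$, both for $j\ge k$ and for $j<k$.

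Let $\varphi(s)=\int_0^{|s|}\psi$, and define for $a\ge0$
$$A(a,s)=\big(-\varphi(s)+N_{[0,\infty)}(a)\big)\times a\,\partial\varphi(s).$$
This is the operator associated with the concave–convex function $a\varphi(s)$ on $[0,\infty)\times\mathbb R$. It is maximally monotone [19], and $0\in A(1,0)$.

Write $z_k=(a_k,s_k)$ and $\lambda_k\mathcal V_k=(0,d_kg_k)$, where $g_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. If $y_k^{(1)}>0$, the resolvent equation forces $a_k>0$ and becomes
$$a_k=y_k^{(1)}+\lambda_k\varphi(s_k),\qquad y_k^{(2)}-d_kg_k\in s_k+\lambda_ka_k\,\partial\varphi(s_k). \tag{6.1}$$
Thus $D_k^{(1)}=-\lambda_k\varphi(s_k)$. By induction and (4.6),
$$y_k^{(1)}=1+\sum_{0\le j<k}(1-\pi_{kj})\,t_j\lambda_j\varphi(s_j)\ge1. \tag{6.2}$$

Fix an integer $M\ge1$. Put $R_M=2+K_0(M+2\bar\lambda^2)$ and
$$E_k=\big\{|y_k^{(2)}-d_kg_k|>R_Md_k\big\}.$$
We have $\mathbb P(E_k\mid\mathcal F_{k-1})\ge\mathbb P(g_0>R_M)>0$. By Lemma 2.4(i), $\sum t_k\lambda_k^2m_k^{-1}\mathbf 1_{E_k}=\infty$ almost surely.

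Suppose that $y_k^{(1)}\le M$ for all $k$. If $|s_k|\le2d_k$, then $a_k\le M+2\bar\lambda^2$, and (6.1) shows that $E_k$ does not occur. Hence on $E_k$ we have $|s_k|>2d_k$, and so
$$\lambda_k\varphi(s_k)\ge\lambda_kd_k\sigma_k=\lambda_k^2/m_k .$$
Then (6.2) gives $y_k^{(1)}\to\infty$, a contradiction. Thus $\{y_k\}$, and with it $\{x_k\}$, is almost surely unbounded. □

**Remark 6.3** (Role of the batch schedule)**.** With bounded batches, every schedule covered by Theorem 6.1 fails on a planar problem. Use Case 1 if $\sum t_k\lambda_k^2<\infty$, and Proposition 6.2 otherwise.

Conversely, every unbounded batch sequence can be used, however slowly it grows. Take a constant step $\lambda<1/L$ and inertia as in Proposition 3.2(b). Choose indices $k_1<k_2<\cdots$ with $m_{k_n}\ge2^n$. Set $\rho_{k_n}=1/n$, and $\rho_k=2^{-k}$ at all other indices. Then Assumption 3.1 and (4.10) hold.

## 7. Conclusion

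**Summary of contributions.** Within the stability bound, the two series in (4.10) decide whether DI-SRIFBF converges almost surely on all solvable Lipschitz monotone inclusions. Double inertia enters these series only through the gain $\omega_k$. The summable inertia, constant parameters, finite variance and condition $\sum1/m_k<\infty$ assumed in [12] can each be dropped, and sufficiency extends beyond Lipschitz operators.

**Future directions.** We have not shown that the stability bound is necessary for each nonzero choice of inertia, and we have not treated parameters that approach its boundary. We also do not know whether the series involving $\varepsilon_k$ is necessary for non-Lipschitz operators. Our results concern convergence of the iterates, and we claim no improvement in oracle complexity.

## Appendix A. Verification of the Inertial Weights

We prove Proposition 3.2.

**Constant parameters.** Let $\beta_k\equiv\beta$ and $\gamma_k\equiv\gamma$ with $\beta+\gamma<1$. Then $M_k\equiv M$, and $a_{ij}=a^{(i-j)}$ depends only on $i-j$. The nonnegative matrix $M$ has real eigenvalues, with
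$$\det M=\beta\gamma\in[0,1),\qquad\det(I-M)=1-\beta-\gamma>0 .$$
So both eigenvalues lie in $[0,1)$. With $\omega=1/(1-\beta-\gamma)$,
$$(1,0)(I-M)^{-1}=\omega\,(1-\gamma,\ \gamma),\qquad(I-M)^{-1}\binom11=\omega\binom1{1-\beta}.$$
Hence $\sum_{n\ge0}a^{(n)}=\omega$ and $\sum_{n\ge0}(n+1)a^{(n)}=\omega^2(1-\beta\gamma)$. Therefore
$$\Gamma:=\sum_{d\ge1}\sum_{n>d}a^{(n)}=\omega^2(1-\beta\gamma)-2\omega+1=\omega^2(\beta^2+\beta\gamma+\gamma^2),$$
and $K(\beta,\gamma)=\omega+2\Gamma$.

**Parts (a) and (b).** Each $a_{ij}$ is nondecreasing in every inertial parameter. Take $\beta'>\beta$ and $\gamma'>\gamma$ with $\beta'+\gamma'<1$. For large $j$, the numbers $a_{ij}$ are at most their counterparts for the constants $(\beta',\gamma')$. For each of the finitely many other $j$, they decay geometrically in $i$. Thus all $\omega_k$ and $\Theta_k$ are finite.

By (3.2),
$$\Theta_k=\omega_k\rho_k+\sum_{0\le j<k}\rho_j\sum_{i>k}a_{ij}+\sum_{n>k}\rho_n\frac{\omega_n}{\omega_k}\sum_{i>n}a_{ik}.$$
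Apply the comparison, let $k\to\infty$, and then let $(\beta',\gamma')\to(\beta,\gamma)$. This gives $\limsup\omega_k\le\omega$ and
$$\limsup\Theta_k\le\bar\rho\Big(\omega+\Gamma+\frac{\omega\,\Gamma}{\liminf\omega_k}\Big).$$
Since $\omega_k\ge1$ and $\omega\ge1$, part (b) follows. In case (a), the same comparison from below gives $\omega_k\to\omega$, and the bound becomes $\bar\rho(\omega+2\Gamma)$.

**Part (c).** Here $\omega_{-1}=1$, and $a_{ij}=Q_i/Q_j$ for $j\ge0$, where
$$Q_i=\prod_{n=1}^i\frac n{n+\alpha}\sim\text{const}\cdot i^{-\alpha}.$$
The identity $(\alpha-1)Q_i=(i+\alpha)Q_i-(i+1+\alpha)Q_{i+1}$ telescopes to
$$F_j:=\sum_{i\ge j}Q_i=\frac{(j+\alpha)Q_j}{\alpha-1}.$$
This gives the formula for $\omega_j$, and $\pi_{kj}=F_{k+1}/F_j$ for $k>j$. Now $F_j\sim\text{const}\cdot j^{1-\alpha}$ and $t_j\sim\rho_0/((\alpha-1)j)$. Hence each of the sums
$$\sum_{0\le j<k}\frac{F_{k+1}}{F_j}\,t_j\qquad\text{and}\qquad\sum_{n>k}\frac{F_{n+1}}{F_k}\,t_n$$
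is finite and tends to $\rho_0/(\alpha-1)^2$. Since $t_k\to0$, part (c) follows. □
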